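# Long-Run Nash Equilibria without Common Information: Mixing Two-Controller Stochastic Games with Lossy or Gaussian Sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A non-zero-sum stochastic game is considered in which two controllers jointly control a finite Markov chain with positive transition probabilities. Each controller has its own noisy sensor. Observations and actions are never shared, and costs are not observed. If the transitions depend on the actions, and the sensors are both lossy links or both observe the state in Gaussian noise, the game is shown to have a uniform equilibrium. This is a single strategy profile whose average costs converge and whose gains from deviation vanish as the horizon grows. The noise need not be small. The general theorem assumes that both sensors can occasionally recognize one fixed state, that one controller can influence the other's observations, and that the sensors are finite valued or satisfy a support and rank condition. Under these assumptions, approximate equilibria need only bounded memory. For finite valued sensors, the uniform equilibrium costs are characterized by finite-horizon games. In the proof, the controllers use their actions to agree on a starting point for a finite-horizon equilibrium while that equilibrium is already being played.

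## I. Introduction

The long-run theory of finite stochastic games is well developed when the state and the actions are observed. Irreducible games have stationary average-cost equilibria [2], [3], and all two-player games have approximate equilibria valid for every long horizon [4]. In communication and control networks, however, each controller typically has its own sensor and does not see what the others observe or do. There is then no commonly known state on which to base an equilibrium.

Nayyar, Gupta, Langbort and Başar [1] showed that a belief conditioned on common information can replace the state in a finite-horizon game, provided that this belief does not depend on the strategies. They pointed to independent noisy observations without full sharing as the difficult general case, and left the infinite horizon for future work. Later papers study strategy dependent beliefs [10], [11], computation under information sharing [12], truncation of histories [13], and potential games with decoupled dynamics [14]. The long-run results closest to ours concern a hidden state with *public* signals and actions, so that a common belief is still available. Even there, limit values and uniform equilibria can fail to exist [5], [6], and positive results need ergodicity or communication conditions [7]–[9].

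Does a long-run equilibrium exist when the state is controlled and there is no common information at all? If the state mixes, it is tempting to repeat a finite-horizon equilibrium in successive blocks. Mixing does not justify this. A controller's old observations are correlated with the other controller's first observations in the new block, and an equilibrium may depend on those observations throughout the block. If the old observations are added to the block game, the same difficulty arises for still older ones.

Our basic observation is that the controllers can create a commonly known initial state without interrupting play. Suppose that one controller occasionally recognizes a state $x^\circ$. At prescribed times, the other controller begins a finite-horizon equilibrium *as if* the state were $x^\circ$. The first controller joins in if it has recognized $x^\circ$. Otherwise it cancels the attempt by sending a codeword through its actions. The second controller listens so rarely that its strategy is almost unchanged, yet often enough to detect the codeword. It also uses its own sensor to check, statistically, that cancellations are truthful.

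We obtain a uniform equilibrium for two controllers and arbitrary costs under Assumptions 1–3 below. These require positive transition probabilities, a state that both sensors can occasionally recognize, and a signaling and regularity condition. They cover controlled systems observed over lossy links or in Gaussian noise. They exclude finite sensors for which every observation is possible in every state. We know of no earlier long-run existence theorem for general costs that allows a jointly controlled hidden state, private noisy observations and hidden actions.

Several tools are borrowed. Review strategies are due to Radner [15], and statistical checks of reports on Markov private information appear in [16]. Communication through actions is used for repeated games with imperfect monitoring in [17], [18]. Our listening rule uses the square-root scaling of covert communication [19], applied here to the receiver. We also use Shannon's random coding argument and the optimality argument of Neyman and Pearson.

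### A. Notation

Random variables are in upper case, and $X_{a:b}=(X_a,\dots,X_b)$. The index $j$ denotes the controller other than $i$, and $\|\cdot\|$ is the Euclidean norm. The symbol $O(\varepsilon)$ denotes a quantity bounded in absolute value by a numerical constant times $\varepsilon$.

### B. Organization

Section II describes the game, and Section III gives examples. Section IV contains the results and the construction. Section V discusses the assumptions, and Section VI concludes. The longer proofs are in the appendices.

## II. The Basic Game G1

### A. The Dynamic System

The state $X_t$ lies in a finite set $\mathcal X$ with $s$ elements. Controller $i=1,2$ chooses an action $U^i_t$ from a finite set $\mathcal U^i$. The next state is drawn from $P(\cdot\mid X_t,U^1_t,U^2_t)$, and controller $i$ incurs the cost $c^i(X_t,U^1_t,U^2_t)\in[0,1]$.

Before acting, controller $i$ receives an observation $Y^i_t$ in a standard Borel space $\mathcal Y^i$. Given the past and $X_t=x$, the two observations are independent, with laws $\mu^1_x$ and $\mu^2_x$. We write $\nu^i=s^{-1}\sum_x\mu^i_x$.

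### B. The Data Available to Controllers

At time $t$, controller $i$ knows $(Y^i_{1:t},U^i_{1:t-1})$. It may randomize privately and remember its own draws. There is no shared data or shared randomness. For a profile $g=(g^1,g^2)$ and initial state $x$, let

$$J^i_N(x;g)=\frac1N\,\mathbb E\Big[\sum_{t=1}^N c^i(X_t,U^1_t,U^2_t)\Big].$$

**Definition 1.** An $N$-stage profile $g$ is an *$\alpha$-cycle with cost $v\in[0,1]^2$* if, for all $x$, $i$ and strategies $\tilde g^i$,

$$|J^i_N(x;g)-v^i|\le\alpha,\qquad J^i_N(x;\tilde g^i,g^j)\ge v^i-\alpha. \tag{1}$$

An infinite-horizon profile is a *uniform equilibrium with cost $v$* if, for every $\alpha>0$, it satisfies (1) for all sufficiently large $N$.

**Remark 1.** In (1), the deviation may depend on $x$, while $g$ may not. Hence (1) holds conditionally on any earlier history if the controllers restart $g$ with empty memories. It also holds for every initial distribution.

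A normalized discounted cost is the convex combination $(1-\beta)^2\sum_N N\beta^{N-1}J^i_N$. The gains from deviating from a uniform equilibrium therefore also vanish as $\beta\uparrow1$.

### C. Assumptions

**Assumption 1 (Mixing).** All transition probabilities are at least some $\gamma>0$.

**Assumption 2 (A recognizable state).** There is a state $x^\circ$ such that, for each $i$ and each $\zeta>0$, some measurable $F\subset\mathcal Y^i$ satisfies

$$\mu^i_{x^\circ}(F)>0,\qquad \mu^i_x(F)\le\zeta\,\mu^i_{x^\circ}(F)\quad\text{for all }x\ne x^\circ .$$

The event $F$ may be very rare. A controller is not told when the other one observes such an event.

**Assumption 3 (Signaling and regularity).** The controllers can be numbered so that both of the following hold.

1. There are $a^+,a^-\in\mathcal U^1$ and $b\in\mathcal U^2$ such that the constant action pairs $(a^+,b)$ and $(a^-,b)$ give different stationary laws to the process $(Y^2_t)$.
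2. One of two cases applies.
   - *Case A:* $\mathcal Y^1$ and $\mathcal Y^2$ are finite.
   - *Case B:* the measures $\mu^1_x$ are mutually absolutely continuous, and the measures $\mu^2_x$ are linearly independent.

## III. Games Satisfying Assumptions 1–3

Assumption 1 is in force throughout this section. Call the state *controlled* if $P$ depends on the action pair. Some unilateral change of action then alters $P$, and we number the controllers so that controller 1 has such a change.

**Lemma 1.** Suppose that the measures $\mu^2_x$ are linearly independent. Then there are bounded functions $h_x$ with

$$\int h_x\,d\mu^2_{x'}=\mathbf 1\{x=x'\}. \tag{2}$$

If the state is also controlled, part 1 of Assumption 3 holds.

*Proof.* The vectors $(\mu^2_x(B))_{x}$, with $B$ measurable, span $\mathbb R^{\mathcal X}$, since a nonzero vector orthogonal to them would give a linear dependence. Linear combinations of indicators therefore give (2).

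Under constant actions $(a,b)$, the stationary mean of $h_x(Y^2_1)h_{x'}(Y^2_2)$ is $\pi(x)P(x'\mid x,a,b)$, where the stationary distribution $\pi$ is positive. Thus the law of the observations determines $P(\cdot\mid\cdot,a,b)$. ∎

### A. Lossy Links

Let $Y^i_t=X_t$ with probability $r^i>0$, and let $Y^i_t$ be an erasure symbol otherwise. Assumption 2 holds for every $x^\circ$, and the laws $\mu^i_x$ are linearly independent. If the state is controlled, Assumption 3 holds in Case A.

### B. Gaussian Noise

Let $\mathcal X\subset\mathbb R^d$ and $Y^i_t=X_t+W^i_t$, with independent Gaussian noises having positive definite covariances $\Sigma^i$. Let $x^\circ$ be a vertex of the convex hull of $\mathcal X$, and choose $e$ with $e\cdot(x^\circ-x)>0$ for $x\ne x^\circ$.

At $y=r\Sigma^ie$, the log-likelihood ratio of $x^\circ$ to $x$ is $r\,e\cdot(x^\circ-x)$ plus a constant. Small balls around such points, with $r$ large, verify Assumption 2. The laws $\mu^i_x$ are mutually absolutely continuous, and their Fourier transforms show that they are linearly independent. If the state is controlled, Assumption 3 holds in Case B.

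### C. Unreliable Alarms

Let $Y^i_t=1$ with probability $r^i>0$ when $X_t=x^\circ$, and let $Y^i_t=0$ otherwise. An example is a detector that sometimes notices an empty queue. All other states look alike to such a sensor. Assumptions 2 and 3 hold whenever a unilateral change of constant action alters the stationary probability of $x^\circ$.

## IV. Main Results

**Theorem 1.** Under Assumptions 1–3, game G1 has an $\alpha$-cycle for every $\alpha>0$. Repeating it gives a $3\alpha$-Nash equilibrium for all sufficiently long horizons. The controllers erase their memories at fixed intervals, so in Case A they need only finitely many memory states.

**Theorem 2.** Under Assumptions 1–3, game G1 has a uniform equilibrium.

**Theorem 3.** Under Assumptions 1–3 in Case A, the following are equivalent.

1. The vector $v$ is the cost of a uniform equilibrium.
2. There are $T_k\to\infty$ and $\varepsilon_k\to0$ such that $v$ is a limit of costs of $\varepsilon_k$-Nash equilibria of the $T_k$-stage games started at $x^\circ$.

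For the construction, fix $\varepsilon\in(0,1)$. We call controller 1 the *sender* and controller 2 the *listener*.

### A. Flags and the Finite-Horizon Game G2

We choose sets $F^i\subset\mathcal Y^i$ with

$$q^i:=\mu^i_{x^\circ}(F^i)>0,\qquad \mu^i_x(F^i)\le\gamma\varepsilon q^i\quad(x\ne x^\circ). \tag{3}$$

In Case A, $F^i$ consists of all observations that are impossible outside $x^\circ$. Finiteness and Assumption 2 give $q^i>0$.

In Case B, $F^2$ is any set satisfying (3). Let $o(y\mid x)\in(0,s]$ be the density of $\mu^1_x$ with respect to $\nu^1$. Put $\lambda(x^\circ)=1$ and $\lambda(x)=-L$ for $x\ne x^\circ$, and define

$$\Lambda(y)=\sum_x\lambda(x)\,o(y\mid x),\qquad F^1=\{\Lambda>0\}.$$

Choose $L\ge1/(\gamma\varepsilon)$ with $\nu^1(\Lambda=0)=0$. This excludes only countably many $L$, because the zero sets for different $L$ are disjoint. Assumption 2 with $\zeta<1/(sL)$ gives a set on which $\Lambda$ has positive integral. Hence $q^1>0$, and (3) follows from the definition of $F^1$.

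Controller $i$ is *flagged* at time $t$ if $Y^i_t\in F^i$. For $t\ge2$, under any strategies and conditionally on everything before time $t$,

$$\mathbb P(i\text{ is flagged})\ge\gamma q^i,\qquad \mathbb P(X_t\ne x^\circ\mid i\text{ is flagged})\le\varepsilon. \tag{4}$$

Fix $K$ with $(1-\gamma q^i)^K\le\varepsilon$ for both $i$.

Next we define a set $A^*$ of *admissible* actions of the sender. In Case A, let $A^*=\mathcal U^1$ and fix any $a^*\in A^*$. In Case B, order the triples $(x,u,x')\in\mathcal X\times\mathcal U^2\times\mathcal X$. Let $a^*$ maximize the vector $(P(x'\mid x,a,u))_{x,u,x'}$ lexicographically, and let $A^*$ consist of the actions with the same vector.

Game G2($T$) is the $T$-stage average-cost game started at $x^\circ$, with the first observations omitted and the sender's first action restricted to $A^*$.

**Lemma 2.** Game G2($T$) has an $\varepsilon$-Nash equilibrium. There is also a $T_1$ with the following property. If $T\ge T_1$ and $v$ is the cost of any such equilibrium, then the listener has a *punishment strategy* in G1 that gives the sender an average cost of at least $v^1-O(\varepsilon)$. This holds from every state and over every horizon of at least $T$ stages.

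*Proof.* See Appendix A. ∎

Let $(\sigma^1,\sigma^2)$ be an $\varepsilon$-Nash equilibrium of G2($T$), with cost $v$. The horizon $T$ will be chosen below.

### B. An Attempt to Start G2

By Assumption 3 and the ergodic theorem, the empirical frequency of some cylinder event distinguishes $(a^+,b)$ from $(a^-,b)$. Hence there are $\ell$ and $E\subset(\mathcal Y^2)^\ell$ such that, from every initial state,

$$\mathbb P^{a^+,b}(Y^2_{1:\ell}\in E)\ge\tfrac34,\qquad \mathbb P^{a^-,b}(Y^2_{1:\ell}\in E)\le\tfrac14. \tag{5}$$

Let $n$ be an integer, put $\delta=n^{-3/4}$, and let $w\in\{+1,-1\}^n$ be a codeword. An *attempt* has $4+n\ell$ stages, numbered $-1,0,1,\dots,2+n\ell$. The stages from 3 onward form $n$ *slots* of length $\ell$.

**The sender** plays $a^*$ at stages $-1$ and $0$. Let $\Phi=\mathbf 1\{Y^1_1\in F^1\}$. If $\Phi=1$, it starts $\sigma^1$ at stage 1. If $\Phi=0$, it plays $a^*$ at stages 1 and 2, and then plays $a^+$ or $a^-$ throughout slot $k$ according to the sign of $w_k$.

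**The listener** plays independent uniform actions at stages $-1$ and $0$, and starts $\sigma^2$ at stage 1. We call the actions generated by $\sigma^2$ *intended actions*. These are always the past actions supplied to $\sigma^2$. The listener follows $\sigma^2$ with two exceptions.

1. *Audit.* With probability $\varepsilon$, drawn at stage 1, it applies a uniform action at stage 1. In that event it also supplies $\sigma^2$ with an independent sample from $\nu^2$ in place of $Y^2_2$.
2. *Listening.* In each slot, independently with probability $\delta$, it applies $b$ throughout the slot. It then sets $S_k=+1$ if the slot's observations lie in $E$, and $S_k=-1$ otherwise. In the other slots, $S_k=0$.

At the end of the attempt, the listener sets

$$D=\mathbf 1\Big\{\sum_{k=1}^n w_kS_k<n\delta/4\Big\}.$$

It continues with $\sigma^2$ if $D=1$ and abandons it if $D=0$.

The next two lemmas show that listening changes the play very little, and that it detects cancellation.

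**Lemma 3.** Fix any strategy of the sender. Condition on the history through the observations of stage 1 and on the absence of an audit. Suppose that the listener continues $\sigma^2$ for $T$ stages regardless of $D$. Then the joint law of the states, observations, sender's actions and intended actions is within $\gamma^{-\ell}n^{-1/4}$, in total variation, of its law without listening.

**Lemma 4.** There is a codeword $w$ such that, when both controllers follow the rules,

$$\mathbb P(D\ne\Phi)\le\eta:=32s\,n^{-1/4}.$$

The bound holds from every initial state, conditionally on either outcome of the audit draw.

*Proofs.* See Appendix B. ∎

The sender could try to start G2 without a flag. It could also cancel after seeing unfavorable later observations. Both deviations must be detected. Call an attempt *faulty* if $D\ne\Phi$ or $U^1_1\notin A^*$.

A *behavior* is a joint distribution of the state at stage $-1$ and the sender's strategy for the attempt. Mixtures of behaviors are behaviors.

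**Lemma 5.** There are constants $C,\theta>0$ and a vector $Z$ with $\|Z\|\le C$, computed from $Y^2_{0:2}$, $U^2_{0:1}$, $D$ and the audit draw, such that the following hold when the listener follows the rules.

1. If the sender follows the rules and $w$ is as in Lemma 4, then $\|\mathbb EZ\|\le C\eta$.
2. Every behavior with $\|\mathbb EZ\|\le\theta$ makes the attempt faulty with probability at most $\varepsilon/K$.

Neither the constants nor the formula for $Z$ depends on $n$, $w$, $T$ or $(\sigma^1,\sigma^2)$.

*Proof.* See Appendix C. ∎

### C. Frames

Choose $n$ so large that

$$\gamma^{-\ell}n^{-1/4}\le\varepsilon,\qquad K\eta\le\varepsilon,\qquad 2K^2C\eta\le\theta/4. \tag{6}$$

Then take

$$T\ge T_0:=\max\{T_1,\;K(4+n\ell)/\varepsilon\}. \tag{7}$$

A *frame* has $K(4+n\ell)+T$ stages and begins with up to $K$ consecutive attempts. The sender runs attempts until its first $\Phi=1$ and then completes the $T$ stages of $\sigma^1$. The listener runs attempts until its first $D=1$ and then completes $\sigma^2$. Each plays a fixed action in any remaining stages. Let $\bar Z$ be the sum of the vectors $Z$ over the attempts run by the listener.

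**Lemma 6.** From every initial state, the expected average costs $J^i$ of a frame satisfy the following.

1. If the sender follows the rules, then $J^2\ge v^2-O(\varepsilon)$.
2. If the listener follows the rules, then $J^1\ge v^1-O(\varepsilon)-f$, where $f$ is the probability that some attempt run by the listener is faulty.
3. If both follow the rules, then $J^i=v^i+O(\varepsilon)$ for both $i$, and $\|\mathbb E\bar Z\|\le\theta/4$.

*Proof.* See Appendix D. ∎

### D. Construction of the Equilibrium

**Algorithm 1:**

1. Choose the flags and $K$. Choose $Z,C,\theta$ by Lemma 5, and then $n$ by (6).
2. Choose $T\ge T_0$ and an $\varepsilon$-Nash equilibrium of G2($T$), with cost $v$. Choose $w$ by Lemma 4.
3. Put $M=\lceil1/\varepsilon\rceil$ and take an integer $R\ge16MK^2C^2/(\varepsilon\theta^2)$. A cycle consists of $M$ *periods* of $R$ frames each.
4. The sender follows the frame rules throughout the cycle.
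5. The listener follows them too, and tests after each period whether $\|R^{-1}\sum_r\bar Z_r\|\le\theta/2$. After the first failed test, it uses the punishment strategy in each remaining period of the cycle.

**Proposition 1.** Algorithm 1 produces an $O(\varepsilon)$-cycle with cost $v$.

*Proof.* Deviations of the listener are covered by part 1 of Lemma 6, applied to each frame. Suppose from now on that the listener follows the algorithm.

For a frame $r$ played before punishment, condition on the complete history up to its initial state. Let $z_r$ be the conditional mean of $\bar Z_r$, and let $f_r$ be the conditional probability of a fault. The vectors $\bar Z_r-z_r$ are martingale differences with second moments at most $K^2C^2$. By Chebyshev's inequality, with probability at least $1-\varepsilon$, every period before punishment satisfies

$$\Big\|\frac1R\sum_r(\bar Z_r-z_r)\Big\|\le\theta/4. \tag{8}$$

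If the sender follows the algorithm, then $\|z_r\|\le\theta/4$, so no test fails on this event. Part 3 of Lemma 6 gives costs $v^i+O(\varepsilon)$.

Now let the sender use any strategy. We claim that, along every history and in every period before punishment,

$$\Big\|\frac1R\sum_r z_r\Big\|\le\theta\quad\Longrightarrow\quad\frac1R\sum_r f_r\le\varepsilon. \tag{9}$$

Let $m\in[R,KR]$ be the sum, over the frames of the period, of the conditional expected numbers of attempts run by the listener. Given the history at the start of such an attempt, the sender's continuation is a behavior. Mix these behaviors with their conditional probabilities divided by $m$.

The resulting behavior has $\mathbb EZ=m^{-1}\sum_rz_r$, and its fault probability is at least $m^{-1}\sum_rf_r$. Under the hypothesis of (9), Lemma 5 gives $\sum_rf_r\le m\varepsilon/K\le R\varepsilon$. This proves the claim.

On the event (8), every period that passes the test satisfies the hypothesis of (9). At most one tested period fails, and it is a fraction at most $\varepsilon$ of the cycle. Since $f_r\le1$, summing over all frames before punishment gives

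$$\frac1{MR}\,\mathbb E\sum_r f_r\le3\varepsilon.$$

Apply part 2 of Lemma 6 to these frames, and Lemma 2 to the punishment periods. The sender's expected average cost is at least $v^1-O(\varepsilon)$. ∎

*Proof of Theorem 1.* Apply Lemma 2 and Proposition 1 with $\varepsilon$ small enough. By Remark 1, (1) holds in every repetition of the cycle. The weight of a final incomplete cycle tends to zero as the horizon grows. ∎

*Proof of Theorem 2.* Take $\alpha_k$-cycles with lengths $N_k$ and costs $v_k$, where $\alpha_k\to0$. Pass to a subsequence along which $v_k\to v$. Repeat cycle $k$ until the total elapsed time is at least $kN_{k+1}$, and then move to cycle $k+1$.

Remark 1 applies to every completed cycle. The weight of the incomplete cycle tends to zero, as does the total weight of the cycles with index below any fixed bound. Hence, for each $\alpha>0$, (1) holds with cost $v$ for all large $N$. ∎

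*Proof of Theorem 3.* The first statement implies the second by Definition 1.

For the converse, note that Case A places no restriction on the first action. From the known state $x^\circ$, the first observations are only private randomization. Thus G2($T$) is equivalent to the $T$-stage game started at $x^\circ$.

Given $\varepsilon$, choose $k$ so that $T_k\ge T_0$, $\varepsilon_k\le\varepsilon$, and the equilibrium cost is within $\varepsilon$ of $v$. This is possible because $T_0$ does not depend on the equilibrium. Proposition 1 gives an $O(\varepsilon)$-cycle with cost $v$. Concatenate such cycles as in the proof of Theorem 2. ∎

## V. Discussion

### A. The Role of the Assumptions

Assumption 1 ensures that $x^\circ$ recurs. It also bounds the likelihood ratio caused by a change of action, which is why rare listening has so little effect.

Assumption 2 is used twice. The sender's flags provide a starting point at which old information is almost irrelevant. The listener's flags let it punish without the sender's cooperation. Both uses break down for a finite sensor with all probabilities positive, such as a binary symmetric channel. We do not know whether Theorem 2 holds for such sensors.

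Assumption 3 excludes an uncontrolled state. With finite observations, that case belongs to the model of [1, Section III-E]. Each stage is then a separate Bayesian game, and solving these games gives a Nash equilibrium for every horizon. That argument does not address convergence of the average costs.

### B. The Case of Zero-Sum Games

For zero-sum games, no agreement on a starting time is needed. Using only Assumptions 1 and 2, Appendix A gives, for each $\varepsilon$, a number that both controllers can guarantee within $O(\varepsilon)$ over all long horizons. These numbers converge as $\varepsilon\to0$, so the uniform value exists. With general costs, an equilibrium strategy is useful only if the other controller starts its own at the same time. This is the purpose of the attempts.

## VI. Concluding Remarks

We proved that two-controller stochastic games satisfying Assumptions 1–3 have uniform equilibria, although the controllers share no data and a controller's beliefs can depend on the other's strategy. In [1], common information is part of the model. Here the controllers produce an approximately common starting point themselves, and they have incentives to do so correctly.

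The equilibria are of Nash type, and we do not claim that punishment is sequentially rational. The cycles can also be very long. The case of three or more controllers remains open, because a failed test need not identify the deviator and punishment would itself require coordination.

## Appendix A: Proof of Lemma 2

The densities $d\mu^i_x/d\nu^i$ are bounded by $s$. Partition $\mathcal Y^i$ into finitely many cells on which each density varies by at most $\xi$, and replace the densities by their cell averages. Under any profile, this changes the law of a $T$-stage play by at most $2T\xi$ in total variation.

In the modified game, the position of an observation within its cell is private randomization. A Nash equilibrium of the finite game on cells is therefore an equilibrium of the modified game. It is a $4T\xi$-Nash equilibrium of G2($T$). Take $\xi=\varepsilon/(4T)$.

Put $H=\lceil K/\varepsilon\rceil$. Consider the $H$-stage zero-sum game from $x^\circ$ in which the sender minimizes the average of $c^1$. Omit the first observations and leave the actions unrestricted. The preceding argument gives an $\varepsilon$-equilibrium $(\rho^1,\rho^2)$, with cost $\omega$. Thus $\rho^1$ keeps the cost at most $\omega+\varepsilon$, and $\rho^2$ keeps it at least $\omega-\varepsilon$.

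Define a *safe strategy* of controller $i$ on blocks of $K+H$ stages. It waits for its first flag among stages $2,\dots,K+1$ of the block, and starts $\rho^i$ at that stage. At all other times it plays a fixed action, which is $a^*$ for the sender.

By (4), with probability at least $1-2\varepsilon$ a flag occurs and the state at the first flag is $x^\circ$. Conditionally on the history at that point, the opponent's continuation is a strategy in the $H$-stage game. The other stages form a fraction at most $\varepsilon$ of the block.

Let $T_1=\lceil(K+H)/\varepsilon\rceil$. Over any horizon of at least $T_1$ stages, the sender's safe strategy keeps its average cost at most $\omega+O(\varepsilon)$. The listener's safe strategy keeps that cost at least $\omega-O(\varepsilon)$.

The sender's safe strategy is allowed in G2($T$), so $v^1\le\omega+O(\varepsilon)$. The listener's safe strategy is therefore the required punishment. ∎

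## Appendix B: Proofs of Lemmas 3 and 4

*Lemma 3.* Record the variables listed in the lemma, together with the private draws used by the sender and by $\sigma^2$. Given the record so far, the part generated during a slot has law $(1-\delta)Q+\delta Q'$. Here $Q$ is its law without listening, and $Q'$ is its law with listening.

Only $\ell$ transition factors differ between these laws, so $dQ'/dQ\le\gamma^{-\ell}$. Bounding relative entropy by the chi-square divergence gives

$$\mathrm{KL}\big((1-\delta)Q+\delta Q'\,\big\|\,Q\big)\le\delta^2\,\mathbb E_Q\Big[\Big(\frac{dQ'}{dQ}-1\Big)^2\Big]\le\delta^2\gamma^{-2\ell}.$$

Outside the slots, the conditional laws agree. The chain rule and Pinsker's inequality bound the total variation distance by $\sqrt n\,\delta\gamma^{-\ell}=\gamma^{-\ell}n^{-1/4}$. ∎

*Lemma 4.* Suppose that $\Phi=0$. By (5), given the past, $w_kS_k$ has mean at least $\delta/2$ and variance at most $\delta$. Chebyshev's inequality for martingale differences gives $\mathbb P(D=1)\le16/(n\delta)$ for every $w$.

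Suppose that $\Phi=1$. Given $X_1$ and the audit draw, the law of $S_{1:n}$ depends neither on the earlier history nor on $w$. There are at most $2s$ such laws. Under each of them, a uniformly random $w$ satisfies

$$\mathbb E\Big[\Big(\sum_kw_kS_k\Big)^2\Big]=\mathbb E\sum_kS_k^2=n\delta.$$

Hence the average of $\mathbb P(D=0)$ over $w$ is at most $16/(n\delta)$. Some $w$ makes the sum of these error probabilities over all the laws at most $32s/(n\delta)=\eta$. ∎

## Appendix C: Proof of Lemma 5

For part 2, it suffices to show that $\mathbb EZ\to0$ forces the fault probability to tend to zero along any sequence of behaviors. We allow $n,w,T$ and $\sigma^2$ to vary along the sequence. The resulting $\theta$ is then independent of them.

### Case A

Put $G=\mathbf 1\{Y^2_1\in F^2\}/q^2$ and

$$Z=\big(D(1-G),\;(D-q^1)G\big).$$

The observation $Y^2_1$ does not affect play during the attempt. Given all the other variables, $G$ therefore has mean $\mathbf 1\{X_1=x^\circ\}$. Hence

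$$\mathbb EZ_1=\mathbb P(D=1,X_1\ne x^\circ),\qquad \mathbb EZ_2=\mathbb P(D=1,X_1=x^\circ)-\mathbb P(\Phi=1).$$

Since $\Phi=1$ implies $X_1=x^\circ$, both means are bounded in absolute value by $\mathbb P(D\ne\Phi)$. This proves part 1.

Let $\kappa$ be the smallest positive value of $\mu^1_x(y)$. For $y\notin F^1$, choose $x\ne x^\circ$ with $\mu^1_x(y)\ge\kappa$. Consider a history with $Y^1_1=y$, with $Y^2_1$ omitted. Changing $X_1$ from $x^\circ$ to $x$ alters two transition factors and one observation factor in its probability. Thus

$$\mathbb P(D=1,Y^1_1=y,X_1=x^\circ)\le\frac{\mathbb P(D=1,Y^1_1=y,X_1=x)}{\gamma^2\kappa}.$$

Summing over $y\notin F^1$, and adding the event $X_1\ne x^\circ$, gives

$$\mathbb P(D=1,\Phi=0)\le(1+\gamma^{-2}\kappa^{-1})\,\mathbb EZ_1.$$

Also,

$$\mathbb P(D=0,\Phi=1)=\mathbb P(D=1,\Phi=0,X_1=x^\circ)-\mathbb EZ_2.$$

Both probabilities tend to zero with $\mathbb EZ$. Every action is admissible, so part 2 follows.

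### Case B

*Step 1: The statistic.* Let $\mathbb P^a$ be the law conditional on an audit. For a function $\psi$ of $(X_{0:2},U^2_{0:1},D)$, define

$$Z_\psi=\frac{\mathbf 1\{\text{audit}\}}{\varepsilon}\sum_{x_{0:2}}\psi(x_{0:2},U^2_{0:1},D)\prod_{t=0}^2h_{x_t}(Y^2_t).$$

During an audit, $Y^2_{0:2}$ does not affect play. By (2), $\mathbb EZ_\psi=\mathbb E^a\psi$.

The coordinates of $Z$ are the variables $Z_\psi$ for the following functions. For $t\in\{0,1\}$ and every triple $(x,u,x')$, take

$$\psi_{t,x,u,x'}=\mathbf 1\{X_t=x,\,U^2_t=u\}\big(P(x'\mid x,a^*,u)-\mathbf 1\{X_{t+1}=x'\}\big).$$

With $p(x)=P(x\mid x^\circ,a^*,b)\,P(x^\circ\mid x,a^*,b)$, take also

$$\psi^*=\mathbf 1\{X_0=X_2=x^\circ,\;U^2_0=U^2_1=b\}\,\frac{\lambda(X_1)}{p(X_1)}\,\big(\mu^1_{X_1}(F^1)-D\big).$$

During an audit, the listener's actions at stages 0 and 1 are uniform. Therefore

$$\mathbb E^a\psi_{t,x,u,x'}=\frac1{|\mathcal U^2|}\,\mathbb E^a\Big[\mathbf 1\{X_t=x\}\big(P(x'\mid x,a^*,u)-P(x'\mid x,U^1_t,u)\big)\Big]. \tag{10}$$

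Suppose that $U^1_0,U^1_1\in A^*$ almost surely. Then (10) vanishes. Moreover, $Y^1_1$ is independent of $(X_0,X_2,U^2_{0:1})$ given $X_1$. We may thus replace $\mu^1_{X_1}(F^1)$ by $\Phi$ in $\mathbb E^a\psi^*$. Lemma 4 now gives part 1.

*Step 2: A reference law.* Omit the unused observations $Y^2_{-1:2}$. Let $\mathbb Q$ be the law of an audited attempt modified as follows: $X_0,\dots,X_3$ are drawn uniformly and $Y^1_0,Y^1_1,Y^1_2$ are drawn from $\nu^1$, each independently of the past. Then

$$\frac{d\mathbb P^a}{d\mathbb Q}=s^4\prod_{t=0}^3P(X_t\mid X_{t-1},U^1_{t-1},U^2_{t-1})\prod_{t=0}^2o(Y^1_t\mid X_t)\le s^7. \tag{11}$$

Under $\mathbb Q$, the vector $(X_{0:2},U^2_{0:1})$ is uniform and independent of all the other recorded variables.

An unaudited attempt differs from an audited one in two factors. The applied action at stage 1 equals the intended one, and the observation supplied at stage 2 has density at most $s$ with respect to $\nu^2$. So every event $B$ determined by $D$ and the sender's observations and actions satisfies

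$$\mathbb P(B)\le s|\mathcal U^2|\,\mathbb P^a(B)\le s^8|\mathcal U^2|\,\mathbb Q(B). \tag{12}$$

Let $W$ be a fixed, almost everywhere positive function of $Y^1_{0:2}$. Along our sequence,

$$\mathbb E_{\mathbb Q}[W\mathbf 1_B]\to0\quad\Longrightarrow\quad\mathbb Q(B)\to0. \tag{13}$$

Indeed, $\mathbb Q(B)\le r^{-1}\mathbb E_{\mathbb Q}[W\mathbf 1_B]+\mathbb Q(W<r)$ for every $r>0$. The last term is the same throughout the sequence and tends to zero as $r\downarrow0$.

*Step 3: The actions are admissible.* Assume that $\mathbb EZ\to0$, and fix $t\in\{0,1\}$. Let $A_k$ be the set of actions whose transition vectors agree with that of $a^*$ in the first $k$ coordinates. We show by induction that $\mathbb Q(U^1_t\notin A_k)\to0$. This is trivial for $k=0$.

Let $(x,u,x')$ be coordinate $k$. The difference of transition probabilities in (10) is zero on $A_k$. By the choice of $a^*$, it is at least a fixed positive number on $A_{k-1}\setminus A_k$. The remaining actions have vanishing probability, by the induction hypothesis and (11).

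With $B=\{U^1_t\in A_{k-1}\setminus A_k\}$, it follows that $\mathbb P^a(X_t=x,B)\to0$. By (11) and independence under $\mathbb Q$,

$$\mathbb P^a(X_t=x,B)\ge\gamma^4\,\mathbb E_{\mathbb Q}\Big[\mathbf 1_B\prod_{\tau=0}^2\min_{x''}o(Y^1_\tau\mid x'')\Big].$$

Now (13) gives $\mathbb Q(B)\to0$, which completes the induction. By (12), the probability of an inadmissible action at stage 0 or 1 tends to zero.

*Step 4: The decision agrees with the flag.* Modify each behavior by applying $a^*$ in place of any inadmissible action at stages 0 and 1. By Step 3, this changes the law of the attempt by a vanishing amount in total variation. We may therefore assume that both actions are admissible, while still $\mathbb EZ\to0$.

Replace $\mu^1_{X_1}(F^1)$ by $\Phi$ as in Step 1. Use (11), and average over $(X_{0:2},U^2_{0:1})$ under $\mathbb Q$. The two transition factors involving $X_1$ cancel against $p(X_1)$, leaving

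$$\begin{aligned}
\mathbb E^a\psi^*=\frac{s}{|\mathcal U^2|^2}\,\mathbb E_{\mathbb Q}\Big[&P(x^\circ\mid X_{-1},U^1_{-1},U^2_{-1})\,P(X_3\mid x^\circ,U^1_2,U^2_2)\\
&\times o(Y^1_0\mid x^\circ)\,o(Y^1_2\mid x^\circ)\,\Lambda(Y^1_1)\,(\Phi-D)\Big].
\end{aligned}$$

Since $F^1=\{\Lambda>0\}$, we have $\Lambda(Y^1_1)(\Phi-D)=|\Lambda(Y^1_1)|\,\mathbf 1\{D\ne\Phi\}$. Each of the two remaining transition factors is at least $\gamma$. Apply (13) with

$$W=o(Y^1_0\mid x^\circ)\,|\Lambda(Y^1_1)|\,o(Y^1_2\mid x^\circ).$$

This gives $\mathbb Q(D\ne\Phi)\to0$. By (12) and Step 3, the fault probability tends to zero. ∎

## Appendix D: Proof of Lemma 6

*Part 1.* By (4), with probability at least $1-2\varepsilon$ the sender starts $\sigma^1$ in some attempt and does so at $x^\circ$. Conditionally on the history at that point, the listener's continuation is a strategy in G2($T$). Its expected average cost over the next $T$ stages is at least $v^2-\varepsilon$. By (7), the other stages form a fraction at most $\varepsilon$ of the frame.

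*Part 2.* Define an auxiliary frame in which the listener's decision $D$ is replaced by $\Phi$, and an inadmissible action at stage 1 of an attempt is replaced by $a^*$. The real and auxiliary frames can be coupled to agree unless a fault occurs. Their expected average costs differ by at most $f$.

In the auxiliary frame, with probability at least $1-3\varepsilon$, a first flagged attempt exists, has $X_1=x^\circ$, and is not audited. Condition on this event and on the history through the observations of that stage.

Over the next $T$ stages, computing costs with the listener's intended actions changes the average by at most $n\ell/T\le\varepsilon$. By Lemma 3 and (6), removing the listening changes its expectation by at most another $\varepsilon$. What remains is a play of G2($T$) against $\sigma^2$, which costs the sender at least $v^1-\varepsilon$. The other stages are bounded as in part 1.

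*Part 3.* Until the first decoding error, the two controllers run the same attempts. Hence $f\le K\eta\le\varepsilon$. The comparison in part 2 now ends with the profile $(\sigma^1,\sigma^2)$ and applies to both costs. Thus $J^i=v^i+O(\varepsilon)$.

Given that both controllers run attempt $k$, its statistic has mean of norm at most $C\eta$, by Lemma 5. The listener runs that attempt alone only after an earlier decoding error, which has probability at most $K\eta$. Therefore

$$\|\mathbb E\bar Z\|\le KC\eta+K^2C\eta\le\theta/4. \qquad∎$$
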